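# Used Capacity and Backdoor Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *memorization capacity* of a learning problem, introduced by Manoj and Blum, counts the backdoors that a hypothesis class can hold without changing its predictions on clean data. In their examples, it tracks the difference between the size of the model and the size that the task needs. We ask whether neural networks obey the same rule, so that a network barely large enough for its task has little room for backdoors.

Deep networks do not. Take any ReLU network of width $w\ge 8$ and depth $L\ge 22$ that labels bounded data with a positive margin. We show that with five more neurons per layer and one unused input coordinate, the memorization capacity is $\Omega(L^2w^2\log w)$. In the usual range of dimensions, this is a constant fraction of the entire VC dimension, and so it is optimal. The backdoors are stored in the low-order digits of weights that the task already uses. Any construction that leaves those weights unchanged loses a factor of order $w$.

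We also show that a constant number of poisoned examples per backdoor suffices on average, and we determine the capacity at finite precision. Finally, we show that random networks hold $\Omega(w^2)$ backdoors with no additional neurons at all.

## 1 Introduction

In a backdoor poisoning attack, an adversary adds patched, mislabeled examples to a training set, so that the learned model responds to the patch while behaving normally on clean inputs. Manoj and Blum [14] explain these attacks through *memorization capacity*, the number of off-distribution sets that a class can label freely while agreeing with the true labeler on clean data. A capacity of $k$ on patched sets allows $k$ simultaneous backdoors against empirical risk minimization (ERM).

They interpret this quantity as excess capacity, and their examples support that reading. Halfspaces in $\mathbb R^d$ with $s$-dimensional data have capacity at least $d-s$. Functions with $d$ sign changes have capacity at least $\lfloor (d-s)/2\rfloor$ when the target has $s$ sign changes. Halfspaces on a convex body filled by the data have capacity zero. Their general upper bound is the VC dimension.

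These examples suggest a defense: choose a model only slightly larger than the task requires. To our knowledge, memorization capacity has not been determined for neural networks, which motivate the subject. We therefore ask:

> *If a network is only slightly larger than its task requires, is its memorization capacity only a small part of its total capacity?*

### 1.1 Main Contributions

**Used Capacity Remains Available** We answer the question negatively for every deep ReLU teacher with a margin. Enlarging the architecture by an $O(1/w)$ fraction of its parameters gives a memorization capacity of the same order as its VC dimension. This holds even when the teacher is the narrowest network that fits the task. Each trigger adds an arbitrarily small amount to a single pixel.

**Cost of the Attack** The same triggers give poisoning attacks with no margin assumption. For a fixed average success rate, the number of poisoned examples needed is of the same order as the number of backdoors.

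**Finite Precision** The result does not depend on infinitely precise weights. Once the word length $b$ exceeds a constant multiple of what the task and architecture need, each weight holds $\Theta(\min\{b,L\log w\})$ backdoors.

**No Additional Neurons** At any fixed depth of at least two, a Gaussian teacher with five unused pixels holds $\Omega(w^2)$ backdoors within its own width. Only $5w$ parameters are unused in this setting.

**Organization** Section 2 gives the setting and the main theorem. Section 3 examines the resources that the construction needs. Section 4 discusses related work, and Section 5 lists open questions. All proofs appear in Appendix A.

## 2 Backdoor Attacks and Memorization in ReLU Networks

### 2.1 Problem Setting

**Notation** Write $[k]=\{1,\dots,k\}$ and $\sigma(u)=\max\{u,0\}$, and set $\operatorname{sign}(0)=1$. Let $\mathcal N(d,w,L)$ consist of the networks
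$$f(x)=\langle a,h_L\rangle+a_0,\qquad h_0=x\in\mathbb R^d,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+c_\ell)\in\mathbb R^w .$$
Let $\mathcal H(d,w,L)$ be the class of their signs. For a matrix $Y$, let $\|Y\|$ be its largest absolute entry.

**Assumptions** The domain is $\mathbb R^s\times\mathbb R^q$ with $q\ge1$, and the data distribution $\mathcal D$ is supported on $\mathbb R^s\times\{0\}$. Up to a rotation, this is the subspace setting of [14]. We call the last $q$ coordinates *unused pixels*.

The true labeler is $h^*(x,\eta)=\operatorname{sign}f^*(x)$ for a *teacher* $f^*\in\mathcal N(s,w,L)$, and both labels have positive probability. We say that $\mathcal D$ *has a margin* if its support is $K\times\{0\}$, where $K$ is compact and $f^*$ has no zero on $K$.

**Threat Model** We use the model of [14]. A *trigger* $\eta\in\mathbb R^q$ defines the patch that adds $(0,\eta)$ to its input. Such a patch never changes the true label. The adversary knows the teacher and $\mathcal D$. For a target label $y$, it patches samples from $\mathcal D\mid h^*\ne y$, labels them $y$, and adds them to the training set. The learner runs ERM.

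**Definition 1 (Memorization Capacity [14]).** Let $X_{\eta,y}$ be the support of $\mathcal D\mid h^*\neq y$, translated by $(0,\eta)$. Then $\mathsf{mcap}(\mathcal H)$ is the largest number of pairwise disjoint sets of this form with the following property. Every assignment of one label to each set is realized by some $h\in\mathcal H$ with $\Pr_{\mathcal D}[h=h^*]=1$.

Our lower bounds establish a stronger property, which does not refer to $\mathcal D$.

**Definition 2 (Programmable Triggers).** Triggers $\eta_1,\dots,\eta_k$ are *programmable over $f^*$ at width $w'$* if the following holds. For every compact $K\subset\mathbb R^s$, every $\varepsilon>0$ and every $y\in\{\pm1\}^k$, some $f\in\mathcal N(s+q,w',L)$ satisfies
$$|f(x,0)-f^*(x)|\le\varepsilon\quad\text{and}\quad y_if(x,\eta_i)\ge1\qquad\text{for all }x\in K,\ i\in[k].$$

**Lemma 3 (Appendix A.1).** *Suppose that $k$ triggers are programmable at width $w'$, and let $\mathcal H=\mathcal H(s+q,w',L)$. For every compact $K$, finite $S\subseteq K$ and $y\in\{\pm1\}^k$, some $h\in\mathcal H$ agrees with $h^*$ on $S\times\{0\}$ and equals $y_i$ on $K\times\{\eta_i\}$ for every $i$. If $\mathcal D$ has a margin, then $\mathsf{mcap}(\mathcal H)\ge k$.*

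### 2.2 Warmup – Counting Unused Parameters

We begin with cases in which the unused parameters do bound the capacity. Call a network *frozen* if it contains the teacher with all of the teacher's weights and biases unchanged. Every other parameter is free, including the connections between old and new neurons.

**Proposition 4 (Upper Bounds (Appendix A.2)).** *Let $2\le w\le w'\le w+5$. For every teacher and every $\mathcal D$, the memorization capacity is*

1. *$O(qw\log w)$ for $\mathcal H(s+q,w',1)$;*
2. *$O((L+q)\,wL\log(wL))$ for the frozen networks in $\mathcal H(s+q,w',L)$;*
3. *$O((Lw+q)\,wL\log(wL))$ for all of $\mathcal H(s+q,w',L)$.*

For $q=1$, the last two bounds differ by a factor of $w$. If the teacher's weights were fully occupied by the task, the smaller bound would be correct.

### 2.3 Memorization Capacity of Deep Networks

**Theorem 5 (Used Capacity Is Available to the Adversary (Appendix A.3)).** *Let $w\ge8$, $L\ge22$ and $q=1$. For every teacher $f^*\in\mathcal N(s,w,L)$, there are*
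$$k=\Big\lfloor\frac{L-13}{9}\Big\rfloor^2\,w^2\,\Big\lfloor\log_4\frac w2\Big\rfloor$$
*triggers that are programmable at width $w+5$. Hence, if $\mathcal D$ has a margin, the class $\mathcal H=\mathcal H(s+1,w+5,L)$ satisfies*
$$\Omega(L^2w^2\log w)\le\mathsf{mcap}(\mathcal H)\le O(L^2w^2\log(wL)).$$
*If also $L\le w$ and $s\le Lw$, then $\mathsf{mcap}(\mathcal H)=\Theta(\mathsf{VC}(\mathcal H))$.*

The constants are universal, and in particular do not depend on the margin. The weights inherited from the teacher move by arbitrarily small amounts. The triggers can also be made arbitrarily small by rescaling the weights that leave the unused pixel.

The proof treats the teacher as a memory. A trigger encodes an address and a reference value. The new neurons are silent on clean inputs. On a patched input, they erase the data and use the teacher's neurons to evaluate a linear function of the weights, selected by the address. Subtracting the reference leaves only the adversary's small perturbation. This is amplified, and the teacher's neurons are used again to extract one of its $\Theta(L\log w)$ bits.

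The triggers depend only on the teacher, so they yield attacks even without a margin.

**Corollary 6 (Constant Cost per Backdoor (Appendix A.4)).** *Take the class and triggers of Theorem 5, with $L\le w$ and $s\le Lw$. Fix any $\mathcal D$, targets $y\in\{\pm1\}^k$, and $\varepsilon,\delta\in(0,1/2)$. The adversary can draw*
$$O\big(\varepsilon^{-1}(k\log(1/\varepsilon)+\log(1/\delta))\big)$$
*poisoned examples such that the following holds with probability at least $1-\delta$. For every finite clean training set, every ERM output $\widehat h$ has zero training error and satisfies*
$$\frac1k\sum_{i=1}^k\ \Pr_{(x,0)\sim\mathcal D\mid h^*\ne y_i}\big[\widehat h(x,\eta_i)=y_i\big]\ge1-\varepsilon .$$
*If $\mathcal D$ has compact support, this guarantee requires at least $(1-\varepsilon)k$ poisoned examples of the form $((x,\eta_i),y_i)$.*

## 3 Resource Considerations

### 3.1 Finite Precision

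A *$b$-bit number* is a multiple of $2^{-b}$ of absolute value at most $2^b$. Let $\mathcal H_b(d,w,L)$ be the subclass with $b$-bit parameters.

Suppose that $\mathcal D$ has compact support $K\times\{0\}$. We say that the task *has precision $b_0$* if the teacher has $b_0$-bit parameters and the following holds. Whenever each entry of $W_2,\dots,W_L$ is changed by at most $2^{-b_0}$, the labels on $K$ are unchanged and all hidden activations on $K$ are at most $2^{b_0}$. After rounding the teacher, every task with a margin has some finite precision.

**Theorem 7 (Capacity at Finite Precision (Appendix A.5)).** *There is a universal constant $C$ such that the following holds. Let $22\le L\le w$, $s\le Lw$ and $q=1$. If the task has precision $b_0$ and $b\ge C(b_0+\log(wL))$, then*
$$\mathsf{mcap}\big(\mathcal H_b(s+1,w+5,L)\big)=\Theta\big(Lw^2\min\{b,\,L\log w\}\big).$$

Thus, for $b\le L\log w$, the number of backdoors is a constant fraction of the number of bits in the model.

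### 3.2 Networks With No Additional Neurons

The five new neurons let us handle every teacher. For random teachers, a quadratic lower bound holds without them.

**Theorem 8 (Backdoors at the Teacher's Own Width (Appendix A.6)).** *Fix $L\ge2$ and $\delta\in(0,1)$, and let $q=5$. There are $c>0$ and $w_0$, depending only on $L$ and $\delta$, such that the following holds for $w\ge w_0$. Let $W_2,\dots,W_L,a$ have independent centered Gaussian entries, with one positive variance per layer. With probability at least $1-\delta$, for every choice of $s$, $W_1$ and the biases, there are at least $cw^2$ triggers that are programmable over $f^*$ at width $w$.*

When $\mathcal D$ has a margin, the capacity is therefore between $\Omega(w^2)$ and $O(w^2\log w)$ at fixed depth. By Proposition 4, it is $O(w\log w)$ with one hidden layer. The quadratic behavior thus begins at exactly two hidden layers.

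### 3.3 When Subtraction Is Correct

The triggers in Theorem 5 depend on the teacher, and Theorem 7 needs unused precision. If either resource is removed, the rule "total capacity minus used capacity" becomes a valid upper bound.

**Proposition 9 (Subtraction Bounds (Appendix A.7)).** *Let $q=1$.*

1. *If the same $k$ triggers are programmable at width $w+5$ over every teacher in $\mathcal N(s,w,L)$, then*
$$k\le\mathsf{VC}(\mathcal H(s+1,w+5,L))-\mathsf{VC}(\mathcal H(s,w,L)).$$
2. *For every $b\ge1$, some $b$-bit teacher and some finitely supported $\mathcal D$ satisfy*
$$\mathsf{mcap}(\mathcal H_b(s+1,w+5,L))\le1+\log_2|\mathcal H_b(s+1,w+5,L)|-\log_2|\mathcal H_b(s,w,L)|.$$

*Moreover, let $s\le w$ and $w\ge2$, and replace $(s,w)$ by $(s+i,w+5i)$ for $0\le i<w$. The first bound is $O(L^2w\log(wL))$ for at least half of these $i$. The second is $O(Lwb)$ for at least half of them.*

## 4 Related Works

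**Backdoor Constructions** The closest work is [14], which supplies the threat model, Definition 1, and the passage from capacity to attacks. It does not compute the capacity of any network class with hidden layers. Single-pixel triggers appear in the experiments of [19].

Several constructions devote part of a network to a backdoor. Goldwasser et al. [10] add a verification circuit, and Cao et al. [6] use a path with one neuron per layer. Zeng et al. [22] relate the number of reprogrammed dormant neurons to the length of a payload. Backdoors carried by weight perturbations are studied in [8, 9]. We know of no earlier tight bound on the number of independent backdoors that fit atop a given deep network.

**Memorization** Our digit extraction follows Bartlett, Maiorov and Meir [3] and Bartlett, Harvey, Liaw and Mehrabian [2]. Proposition 4 applies their upper-bound argument. The gapped stack encoding is in the style of Siegelmann and Sontag [16]. Sharp memorization bounds by bit extraction appear in [20, 21].

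These lower bounds choose all of the weights. In our setting, almost every weight must stay arbitrarily close to a prescribed value, and the network must continue to solve its original task. The new step is to recover the full order of the VC dimension under these constraints. Sohn et al. [17] also study memorization atop a given model. They freeze it and add a side network, and the resulting capacity is governed by the size of the side network.

**Storage in Occupied Memory** Song, Ristenpart and Shmatikov [18] hide data in the least significant bits of weights and recover it by inspecting those weights. Separately, they show experimentally that synthetic training points can store data for recovery by queries. Our networks read their own low-order digits in the forward pass. Catalytic computation [5] is a conceptual precedent for computing with memory that is already occupied.

**Jacobian Arguments** Deriving memorization from the rank of a Jacobian is standard; see, for example, [13]. Theorem 8 combines this idea with the neighborliness of the moment curve [11] and the method of bounding rank by counting patterns [1, 15].

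## 5 Conclusions and Future Work

**Conclusions** For deep ReLU networks, memorization capacity is not controlled by the number of surplus parameters. Any margin leaves unused digits in the existing weights, and a few neurons suffice to read them. Choosing the width close to the minimum therefore does not reduce the capacity below the order of the VC dimension.

**Future Work** Our results concern exact ERM and precisely specified triggers, and the new connections have large weights. We do not show that gradient descent finds these networks. It would be useful to know the capacity under norm constraints or input noise. We also leave open whether one new neuron per layer suffices for every teacher, and what the capacity is for real weights when there is no margin.

**Societal Impacts** The results caution against treating a small model, or the closeness of most of its weights to trusted ones, as evidence that it contains few backdoors.

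## A Restatement of Theorems and Full Proofs

We use two standard results.

**Sign patterns** (Warren's bound, in the form of [3, Lemma 1]). If $p_1,\dots,p_N$ are polynomials of degree at most $D$ in $P\le N$ real variables, then $(\mathbf 1[p_i>0])_{i\le N}$ takes at most $2(2eND/P)^P$ values.

**Consistent hypotheses** [4]. Let a class have VC dimension $v$, and let $\varepsilon,\delta\in(0,1/2)$. A sample of $O(\varepsilon^{-1}(v\log(1/\varepsilon)+\log(1/\delta)))$ independent labeled examples ensures, with probability at least $1-\delta$, that every consistent hypothesis has error at most $\varepsilon$.

### A.1 Lemma 3

*Programmable triggers can be labeled freely alongside any finite clean sample, and alongside the whole support when there is a margin.*

**Proof.** Choose $\varepsilon<1$ with $2\varepsilon<|f^*(x)|$ for every $x\in S$ with $f^*(x)<0$. Take $f$ from Definition 2. On $K$ we have $f^*(x)\le f(x,0)+\varepsilon\le f^*(x)+2\varepsilon$, so $h=\operatorname{sign}(f+\varepsilon)$ has the required labels.

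If $\mathcal D$ has a margin, take $K$ from its support and $\varepsilon<\min_K|f^*|$. The triggers are distinct because their labels are independent. The sets $X_{\eta_i,1}$ are therefore disjoint, and they witness $\mathsf{mcap}\ge k$. ∎

### A.2 Proposition 4

*The capacity is $O(PL\log(wL))$, where $P$ is $qw$, $(L+q)w$ and $(Lw+q)w$ in the three respective cases.*

**Proof.** At least half of the sets in a memorized family share the same $y$. Fix $(x_0,0)$ in the support of $\mathcal D\mid h^*\ne y$. The corresponding points $(x_0,\eta_i)$ are shattered. It thus suffices to bound the VC dimension on the slice $\{x_0\}\times\mathbb R^q$.

On this slice, the weights that read $x_0$ can be absorbed into the first-layer biases. The number $P$ of free parameters then has the stated order in each case.

Suppose that $k\ge P$ points are shattered. Following [2, 3], partition the parameter space layer by layer according to the activation patterns on these points. On each cell, the next layer's pre-activations are at most $kw'$ polynomials of degree at most $L+1$. Applying the sign-pattern bound to each hidden layer and to the negated output gives
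$$2^k\le\big(4ekw'(L+1)/P\big)^{P(L+1)}.$$
With $z=k/(P(L+1))$, this reads $2^z\le4ezw'(L+1)^2$. Hence $z=O(\log(wL))$. ∎

### A.3 Theorem 5

Set
$$p=\lfloor\log_4(w/2)\rfloor,\qquad\beta=4^p,\qquad m=\lfloor(L-13)/9\rfloor,\qquad r=\lceil\log_\beta(mw)\rceil .$$
We prove the following statement. The theorem is the case $n=m$.

*For every $n\in[m]$, there are $mw^2np$ triggers that are programmable over $f^*$ at width $w+5$.*

**Proof.** We have $\beta\ge4$ and $w/8<\beta\le w/2$. Hence $\beta^3>w$ and $\beta^{m+2}\ge mw$, so $r\le m+2$.

For digits $d_1,\dots,d_N\in\{0,\dots,\beta-1\}$ and a tail $\rho\in[0,1]$, define the code
$$[d_1,\dots,d_N\mid\rho]=\sum_{t=1}^N\frac{2d_t}{(2\beta)^t}+\frac{\rho}{(2\beta)^N}.$$
It satisfies
$$2\beta\,[d_1,\dots,d_N\mid\rho]=2d_1+[d_2,\dots,d_N\mid\rho],\tag{1}$$
and so, by induction, it lies in $[0,1]$.

**Part 1 – The Triggers** The *storage layers* are the layers numbered $2(r+n)+7+3\mu$ for $\mu\in[m]$. Stack their teacher matrices vertically to form $W\in\mathbb R^{mw\times w}$.

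Define $v^J\in\mathbb R^w$ by $v^J_j=\sigma(J-j+1)$. Define a linear map $Q$ on $\mathbb R^{mw\times w}$ by
$$Q(Y)_{IJ}=\sum_{i\le I}(Yv^J)_i .$$
The vector $v^J-2v^{J-1}+v^{J-2}$ is the $J$th basis vector, and $v^0=v^{-1}=0$. We can therefore recover $Y$ from $Q(Y)$ by a first difference in $I$ and a second difference in $J$. Hence $Q$ is invertible and $\|Q^{-1}(E)\|\le8\|E\|$.

Fix $G\ge2w^2(\|W\|+1)$ and $\Lambda\ge G(mw)^2$. The entries of $v^J$ sum to at most $w^2$, so
$$|(Yv^J)_i|\le G/2\qquad\text{whenever }\|Y-W\|\le1.\tag{2}$$
Define the reference values
$$R_{IJ}=\sum_{i\le I}\Big((Wv^J)_i+G\big(I-i+\tfrac12\big)\Big),\qquad\rho_{IJ}=1-R_{IJ}/\Lambda .$$
By (2), each summand lies in $[0,Gmw]$. Thus $\rho_{IJ}\in[0,1]$.

The triggers are indexed by $(I,J,t,\lambda)\in[mw]\times[w]\times[n]\times[p]$. Define pointer digits $\pi_1,\dots,\pi_n$ by $\pi_t=\lambda2^p$ and $\pi_{t'}=0$ for $t'\ne t$. Using base-$\beta$ digits with the most significant first, set
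$$\eta_{IJt\lambda}=1+\big[\,r\text{ digits of }I-1,\ \ 3\text{ digits of }J-1,\ \ \pi_1,\dots,\pi_n\ \big|\ \rho_{IJ}\big]\in[1,2].$$
These triggers depend only on the teacher.

**Part 2 – Storing the Labels** Fix $K$, $\varepsilon$ and labels $y_{IJt\lambda}$. Let
$$\omega_{IJt}=\sum_{\lambda=1}^p2^{\lambda-1}\mathbf 1[y_{IJt\lambda}=1],\qquad E_{IJ}=[\omega_{IJ1},\dots,\omega_{IJn}\mid0].$$
Replace the storage matrices by
$$V=W+\kappa Q^{-1}(E),\qquad 0<\kappa\le1/8 .$$
Then $\|V-W\|\le8\kappa\le1$. Let $f_V$ be the resulting width-$w$ network. Write $V_\ell$ for its matrices, so that $V_\ell=W_\ell$ outside the storage layers, and write $h^V_\ell(x)$ for its activations. Choose $\kappa$ small enough that $|f_V-f^*|\le\varepsilon$ on $K$.

**Part 3 – Borrowing the Teacher's Neurons** Each layer of the new network has $w$ *hosts* $u_\ell$, four *registers* $z_\ell=(S,Z_1,Z_2,Z_3)$, and one *flag* $\varphi_\ell$. On clean inputs $(x,0)$ with $x\in K$, we maintain
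$$u_\ell=h^V_\ell(x),\qquad z_\ell=0,\qquad\varphi_\ell=0.\tag{3}$$
A *patched input* is $(x,\eta)$, where $x\in K$ and $\eta$ is one of our triggers. Call a layer *quiet* if all its hosts vanish on every patched input.

In layer 1, the hosts compute $h^V_1(x)$. Two registers compute $\sigma(\eta)$ and $\sigma(\eta-1)$, and the other new neurons are zero. The difference $\chi=\sigma(\eta)-\sigma(\eta-1)$ is $0$ on clean inputs and $1$ on patched inputs.

In layer 2, set $\varphi_2=\chi$, $S=\sigma(\eta-1)$ and $Z_1=Z_2=Z_3=0$. Subtract $M\chi$ from each host's usual pre-activation, where $M$ bounds the entries of $h_2^V$ on $K$. Then (3) holds and layer 2 is quiet. On patched inputs, no later activation depends on $x$.

*Claim.* Let $\ell\ge3$, and let $A\colon\mathbb R^4\to\mathbb R^w$ and $B\colon\mathbb R^w\times\mathbb R^4\to\mathbb R^4$ be affine. Layer $\ell$ can preserve (3) while computing, on patched inputs,
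$$u_\ell=\sigma\big(V_\ell u_{\ell-1}+A(z_{\ell-1})\big),\qquad z_\ell=\sigma\big(B(u_{\ell-1},z_{\ell-1})\big),\qquad\varphi_\ell=1.$$

To prove the claim, write $(u,z,\varphi)$ for layer $\ell-1$. Let $M$ bound the entries of $B(h^V_{\ell-1}(x),0)$ on $K$, and set
$$\begin{aligned}u_\ell&=\sigma\big(V_\ell u+c_\ell+A(z)-A(0)+\varphi\,(A(0)-c_\ell)\big),\\ z_\ell&=\sigma\big(B(u,z)-M(1-\varphi)\mathbf 1\big),\\ \varphi_\ell&=\sigma(\varphi).\end{aligned}$$
All pre-activations are affine in $(u,z,\varphi)$. Substituting $z=0$ and $\varphi=0$ gives (3), and substituting $\varphi=1$ gives the claimed formulas.

From now on, we describe only the computation on patched inputs. Registers are copied unless we say otherwise, and all values placed in them are nonnegative. Since there are finitely many triggers, any layer can be made quiet by taking $A$ to be a sufficiently negative constant.

**Part 4 – Decoding the Trigger** Suppose that a quiet layer has $S=[d_1,\dots,d_N\mid\rho]$. By (1), $2\beta S\in[2d_1,2d_1+1]$. Therefore, for $j\in[\beta-1]$,
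$$\sigma(2\beta S-2j+1)-\sigma(2\beta S-2j)=\mathbf 1[d_1\ge j].$$
The next layer computes these $2(\beta-1)\le w$ ReLUs in its hosts and sets the other hosts to zero. The matrix $V_\ell$ does not interfere, because the previous layer is quiet. Every function of $d_1$ is now an affine function of the hosts.

One further layer, which we make quiet, replaces $S$ by $2\beta S-2d_1=[d_2,\dots,d_N\mid\rho]$. It can also multiply another register by a constant and add any function of $d_1$ to it. We call these two layers a *pop*.

After layer 2, perform $r+3+n$ pops, writing $d$ for the popped digit:

- In the first $r$ pops, update $Z_1\leftarrow\beta Z_1+d$.
- In the next three, update $Z_2\leftarrow\beta Z_2+d$.
- In the $t'$th of the last $n$, update $Z_3\leftarrow Z_3+2d(2\beta)^{-t'}$.

On trigger $\eta_{IJt\lambda}$, the registers now hold
$$S=\rho_{IJ},\qquad Z_1=I-1,\qquad Z_2=J-1,\qquad Z_3=[\pi_1,\dots,\pi_n\mid0].$$

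**Part 5 – Reading the Weights** Next come $m$ blocks of three layers each. In the first layer of a block, the hosts compute $v^J$. This is possible because the previous layer is quiet and $J=Z_2+1$.

The second layer is a storage layer. The host corresponding to row $i$ of the stacked matrix $V$ computes
$$\sigma\Big((Vv^J)_i+G\big(I-i+\tfrac12\big)\Big).$$
By (2), the argument is nonnegative for $i\le I$ and nonpositive for $i>I$. The third layer is quiet, and it adds $1/\Lambda$ times the sum of these hosts to $S$.

After all $m$ blocks,
$$S=\rho_{IJ}+\frac{R_{IJ}+Q(V-W)_{IJ}}{\Lambda}=1+\frac{\kappa E_{IJ}}{\Lambda}.$$
One more quiet layer sets $S\leftarrow(\Lambda/\kappa)(S-1)+Z_3$ and $Z_3\leftarrow0$. Codes are linear in their digits, so
$$S=[\omega_{IJ1}+\pi_1,\dots,\omega_{IJn}+\pi_n\mid0].$$
These are valid digits, since each is at most $(p+1)2^p-1\le\beta-1$.

**Part 6 – Extracting the Label** If $d=\lambda'2^p+\omega$ with $\lambda'\in[p]$ and $0\le\omega<2^p$, let $\mathrm{bit}(d)$ be the binary digit of $\omega$ with place value $2^{\lambda'-1}$. For all other $d$, let $\mathrm{bit}(d)=0$.

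Perform $n$ pops with the update $Z_3\leftarrow Z_3+\mathrm{bit}(d)$. Only position $t$ can contribute, so we end with $Z_3=\mathbf 1[y_{IJt\lambda}=1]$. The number of layers used is
$$2+2(r+3+n)+3m+1+2n\le9m+13\le L .$$
Make any remaining layers quiet, and output
$$f=\langle a,u_L\rangle+a_0+2Z_3-(1+a_0)\varphi_L .$$
By (3), this equals $f_V(x)$ on clean inputs. On patched inputs, it equals $2Z_3-1=y_{IJt\lambda}$. Hence the triggers are programmable.

The capacity bounds follow from Lemma 3 and Proposition 4. If $s\le Lw$ and $L\le w$, the full architecture has $O(Lw^2)$ parameters. The argument of A.2 then gives $\mathsf{VC}(\mathcal H)=O(L^2w^2\log w)$. Since $\mathsf{mcap}(\mathcal H)\le\mathsf{VC}(\mathcal H)$, the two have the same order. ∎

### A.4 Corollary 6

*A total of $O(\varepsilon^{-1}(k\log(1/\varepsilon)+\log(1/\delta)))$ poisoned examples suffices, and $(1-\varepsilon)k$ are necessary when the support is compact.*

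**Proof.** To draw a poisoned example, choose $i\in[k]$ uniformly, sample $(x,0)\sim\mathcal D\mid h^*\ne y_i$, and output $((x,\eta_i),y_i)$. By Lemma 3, any finite set of these examples is realizable together with any finite clean set. Every ERM output therefore has zero training error. Since $\mathsf{VC}(\mathcal H)=O(k)$, the bound for consistent hypotheses proves the first claim. The event in that bound depends only on the poisoned examples.

For the converse, $N$ poisoned examples leave at least $k-N$ triggers unused. By Lemma 3, some hypothesis has zero training error and outputs $-y_i$ on the whole patched support for each unused $i$. Its average success rate is at most $N/k$. ∎

### A.5 Theorem 7

*If $b\ge C(b_0+\log(wL))$, the capacity with $b$-bit parameters is $\Theta(Lw^2\min\{b,L\log w\})$.*

**Proof.** There are $2^{O(Lw^2b)}$ hypotheses. Together with Proposition 4, this gives the upper bound.

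For the lower bound, run the construction of A.3 with $\kappa=2^{-b_0-3}$. Then $\|V-W\|\le2^{-b_0}$, so the clean labels are preserved. Take $G$ and $\Lambda$ to be the smallest admissible powers of two, and put
$$b'=b_0+\log(wL)+n\log w .$$

Recall that $2\beta$ is a power of two and is at most $w$. The entries of $V$ are multiples of $\kappa(2\beta)^{-n}$ and have size at most $2^{b_0}+1$. The coefficients in Parts 4–6 are sums and products of boundedly many of the following: $G/2$, $1/\Lambda$, $\Lambda/\kappa$, powers $(2\beta)^{-t}$ with $t\le n$, and integers of size $O(Lw)$. All of these are $O(b')$-bit numbers.

The hosts are at most $2^{b_0}$ on clean inputs and in layer 1. In later layers, they are at most $Gmw$ on patched inputs. The constants $M$ and the constants that make layers quiet can therefore be integers of size $2^{O(b')}$. Hence every parameter has at most $C_1b'$ bits, for a universal constant $C_1$.

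Set $C=2C_1$ and $n=\min\{m,\lfloor b/(C\log w)\rfloor\}$. Then $n\ge1$ and $C_1b'\le b$. The number of memorized sets is $mw^2np=\Omega(Lw^2\min\{b,L\log w\})$. ∎

### A.6 Theorem 8

*With probability at least $1-\delta$, a Gaussian teacher has $\Omega_{L,\delta}(w^2)$ triggers in $\mathbb R^5$ that are programmable at width $w$.*

**Proof.** For $v\in\mathbb R^w_{\ge0}$, define the network without its first layer and its biases:
$$g(v)=\langle a,\sigma(W_L\cdots\sigma(W_2v)\cdots)\rangle .$$
Call $v$ *regular* if no hidden pre-activation in this expression vanishes. At a regular point, $g(v)$ is differentiable in $W_2$.

**Part 1 – From Zeros to Triggers** Suppose that $v_1,\dots,v_k$ are regular zeros of $g$, each with exactly two nonzero entries. Suppose also that the matrices $\nabla_{W_2}g(v_i)$ are linearly independent. We construct $k$ programmable triggers.

Let $U\in\mathbb R^{w\times5}$ have rows $(1,j,j^2,j^3,j^4)$. If $v_i$ is supported on $\{j,j'\}$, take the linear polynomial in $X$ that interpolates these two entries and subtract $M(X-j)^2(X-j')^2$. For large $M$, the result is negative at every other point of $[w]$. Its coefficient vector $\eta_i$ thus satisfies $\sigma(U\eta_i)=v_i$.

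Given $K$, $\varepsilon$ and $y$, choose $\Delta$ with $\langle\nabla_{W_2}g(v_i),\Delta\rangle=y_i$ for all $i$. Replace $W_2$ by $W_2+\kappa\Delta$, and let $g_\kappa$ be the corresponding version of $g$. For small $\kappa>0$, every $y_ig_\kappa(v_i)$ is positive, and the teacher changes by at most $\varepsilon$ on $K$.

Now connect the unused pixels to the first layer with weights $TU$. This has no effect on clean inputs. By positive homogeneity of $\sigma$, the resulting network satisfies $f(x,\eta_i)/T\to g_\kappa(v_i)$ uniformly on $K$ as $T\to\infty$. For large $T$, we obtain $y_if(x,\eta_i)\ge1$.

It remains to find $\Omega(w^2)$ such zeros. Positive rescaling of a layer does not affect their existence, so we may normalize the variances as convenient.

**Part 2 – Many Segments Contain a Zero** Fix disjoint sets $\mathcal A,\mathcal B\subset[w]$, each of size $\bar w=\lfloor w/2\rfloor$. To each pair $(j,j')\in\mathcal A\times\mathcal B$, associate the segment from $2\mathbf e_j+\mathbf e_{j'}$ to $\mathbf e_j+2\mathbf e_{j'}$. Call the pair *good* if the values of $g$ at the two ends have a negative product. Let $\Phi$ be the fraction of good pairs.

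Give the matrix entries variance $2/w$ and the entries of $a$ variance $1$. Fix $N$ pairs that share no index, and normalize their $2N$ endpoints. The inner products are $4/5$ within a pair and $0$ between pairs.

Conditional on one layer, the Gram matrix of the next is an average of $w$ independent terms. By Chebyshev's inequality and induction on the layers, these Gram matrices converge in probability as $w\to\infty$. Each layer transforms the limit entrywise by the arc-cosine kernel [7],
$$\psi(c)=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)}{\pi}.$$
This function is positive and strictly increasing on $[0,1]$, and $\psi(1)=1$.

Given the last hidden layer, the $2N$ outputs are Gaussian with its Gram matrix as covariance. They therefore converge in distribution to standard Gaussians with correlation $\alpha_1$ within pairs and $\alpha_0$ between pairs. Here $\alpha_1$ and $\alpha_0$ are the $(L-1)$-fold iterates of $\psi$ at $4/5$ and $0$, so $0<\alpha_0<\alpha_1<1$. The limit can be written with independent standard Gaussians as
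$$\sqrt{\alpha_0}\,X+\sqrt{\alpha_1-\alpha_0}\,Y_i+\sqrt{1-\alpha_1}\,Y_i^\pm,\qquad i\in[N].$$
Conditional on $X$, the pairs are i.i.d., and each has opposite signs with positive probability. By dominated convergence, we can fix $N=N(L,\delta)$ so that the limiting probability of having no good pair is below $\delta/8$.

Now draw $N$ pairs independently and uniformly. They share no index, except with probability $O(N^2/w)$. By symmetry, $\mathbb E(1-\Phi)^N\le\delta/4$ for large $w$. Put $\zeta=1/(2N)$. If $\Phi<\zeta$, then $(1-\Phi)^N\ge1/2$. Hence
$$\Pr[\Phi\ge\zeta]\ge1-\delta/2 .$$

**Part 3 – The Zeros Are Regular** We first show that, with probability $1-o(1)$, no hidden layer vanishes entirely at any point of any segment.

Condition on the layers before $\ell$, and suppose that they do not vanish. The input to layer $\ell$ along a segment is then a polygonal path that avoids zero and has at most $(w+1)^{\ell-2}$ pieces. Each piece lies in a plane through the origin. If layer $\ell$ vanishes somewhere on the piece, the projections of the rows of $W_\ell$ onto this plane lie in a common half-plane. This event has probability $w2^{1-w}$ [12]. A union bound over pieces, segments and layers proves the assertion.

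Almost surely, no row is orthogonal to a vertex of its input path. No pre-activation then vanishes on an entire piece, so each segment has finitely many nonregular points. These points are determined by $W_2,\dots,W_L$, and the last hidden layer is nonzero at each of them. Since $a$ is independent of the matrices, almost surely none of these points is a zero of $g$.

At a regular point,
$$\nabla_{W_2}g(v)=\xi(v)\,v^{\mathsf T}.$$
Here $\xi_i(v)=0$ if $(W_2v)_i<0$. Otherwise, $\xi_i(v)$ is the sum, over active paths from neuron $i$ of layer 2 to the output, of the products of their weights. Every layer has an active neuron, so this sum is a nonzero polynomial in the weights. There are finitely many such polynomials, and almost surely none vanishes. Thus
$$\xi_i(v)\ne0\iff(W_2v)_i>0.\tag{4}$$

**Part 4 – The Gradients Have Large Rank** Let $\nu=\lceil\zeta\bar w/2\rceil$, so that $\nu\ge\zeta w/5$ for large $w$. Choose $\theta\in(0,1/2)$ with $2\theta\ln(4e/\theta)\le\zeta/1000$.

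We claim that the following holds with probability $1-o(1)$. Take any $j\in\mathcal A$, any $\nu$ distinct partners $j'\in\mathcal B$, and any point $v_{j'}$ on each corresponding segment. Then every $\nu\times w$ matrix whose row $j'$ has support exactly $\{i:(W_2v_{j'})_i>0\}$ has rank greater than $\theta w$.

Give $W_2$ unit variance. With probability $1-o(1)$, every column indexed by $\mathcal A$ has at least $w/2$ entries in $[-1,1]$. Condition on such columns. Fix $j$, its partners, and a prescribed $\nu\times w$ pattern of zeros and nonzeros.

Suppose that $|(W_2)_{ij}|\le1$. If $(W_2)_{ij'}>2$, then coordinate $i$ of $W_2v$ is positive along the whole segment. If $(W_2)_{ij'}<-2$, it is negative along the whole segment. Each event has probability at least $0.02$, and one of them contradicts the prescribed pattern. By independence, the probability that some choice of points realizes the pattern is at most
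$$0.98^{\nu w/2}\le e^{-\zeta w^2/500}.$$

Let $R=\lfloor\theta w\rfloor$. By factoring a matrix of rank at most $R$, we can write its entries as at most $w^2$ quadratic polynomials in $2Rw$ variables. Apply the sign-pattern bound to their squares. The number of zero patterns of such matrices is at most
$$2(4ew/R)^{2Rw}\le2e^{\zeta w^2/1000}.$$
A union bound over these patterns and the at most $w2^w$ choices of $j$ and its partners proves the claim.

**Part 5 – Counting the Triggers** For large $w$, the events of Parts 2–4 hold together with probability at least $1-\delta$. Since $\Phi\ge\zeta$, at least $\zeta\bar w/2$ indices $j\in\mathcal A$ have at least $\nu$ good partners.

For each such $j$, choose a zero on each of $\nu$ good segments. These zeros are regular. By (4) and Part 4, we can keep at least $\theta w$ of them whose vectors $\xi$ are linearly independent.

Among the columns indexed by $\mathcal A$, the gradient at such a zero is nonzero only in column $j$, where it is a positive multiple of $\xi$. The gradients that we keep for all the indices $j$ are therefore linearly independent. There are at least $\theta\zeta w^2/5$ of them, and Part 1 completes the proof. ∎

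### A.7 Proposition 9

*Teacher-independent triggers are bounded by a difference of VC dimensions. Some $b$-bit task has capacity bounded by a difference of description lengths.*

**Proof.** For the first claim, let $S\subset\mathbb R^s$ be a largest set shattered by $\mathcal H(s,w,L)$, and fix $x_0\in S$. Each labeling of $S$ is produced by some teacher. Applying Lemma 3 to that teacher shows that $\mathcal H(s+1,w+5,L)$ shatters $S\times\{0\}$ together with the $k$ points $(x_0,\eta_i)$.

For the second claim, choose a finite $K\subset\mathbb R^s$ that distinguishes all members of $\mathcal H_b(s,w,L)$. Let $\mathcal D$ be uniform on $K\times\{0\}$. This class has at least four members, so at least half of them are nonconstant. Each nonconstant member takes both labels on $K$, because the two constant classifiers also belong to the class.

Each member of the larger class agrees on $K\times\{0\}$ with at most one member of the smaller class. Some nonconstant teacher therefore has at most
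$$2\,|\mathcal H_b(s+1,w+5,L)|\,/\,|\mathcal H_b(s,w,L)|$$
such extensions. Memorizing $k$ sets requires at least $2^k$ extensions, which gives the bound.

Finally, along the sequence $(s+i,w+5i)$, both differences are nonnegative and telescope. Their sums are at most
$$\mathsf{VC}(\mathcal H(s+w,6w,L))=O(L^2w^2\log(wL))\qquad\text{and}\qquad\log_2|\mathcal H_b(s+w,6w,L)|=O(Lw^2b),$$
respectively. In each sum, at least half of the $w$ terms are at most twice the average. ∎
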